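# Bootstrap Based Inference for High-Dimensional Non-Gaussian Vector Autoregressions without Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Root-$n$ inference for the coefficients of a high-dimensional vector autoregression is usually restricted to $o(\sqrt n/\log p)$ non-zero coefficients per equation. We show that this restriction can be removed for non-Gaussian innovations. We construct de-sparsified estimators from cumulants, prove their asymptotic normality, and establish validity of a bootstrap for max-type statistics. An invertible third order cumulant matrix permits almost $n$ non-zero coefficients per equation. With an invertible cumulant matrix of order four or higher, contractive models may be fully dense, while the dimension grows exponentially in a power of $n$. This holds for all coefficients at lag one, and at higher lags under a column sparsity condition. Lower bounds show that neither non-Gaussianity nor a restriction at higher lags can be avoided.

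## 1. Introduction

Vector autoregressions are often fitted to more series than there are time points. Consider observations $X_1,\dots,X_n$ from a stationary $p$-dimensional VAR($d$) process

$$X_t=\sum_{s=1}^dA^{(s)}X_{t-s}+\varepsilon_t=\sum_{i\ge0}B_i\varepsilon_{t-i}.$$

The $\varepsilon_t$ are i.i.d. and centered with covariance matrix $\Sigma$. We write $\mathcal A(z)=I-\sum_sA^{(s)}z^s$, so that $\mathcal A(z)^{-1}=\sum_iB_iz^i$. The order $d$ is fixed, and everything else may depend on $n$.

For a matrix $B$, let $\|B\|_1$, $\|B\|_\infty$, $\|B\|_2$ and $\|B\|_{\max}$ be the largest absolute column sum, the largest absolute row sum, the spectral norm and the largest absolute entry. Let $|B|_r$ be the largest $\ell_r$ norm of a row. Unit vectors are denoted by $e_j$, and $\|Y\|_{E,r}=(E|Y|^r)^{1/r}$. Soft thresholding, $S_\theta(x)=\operatorname{sign}(x)(|x|-\theta)_+$, acts entrywise.

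Krampe, Kreiss and Paparoditis (2021) adapted the de-sparsified estimators of Zhang and Zhang (2014) and van de Geer et al. (2014) to this model. They proved asymptotic normality and bootstrap validity, including for tests of polynomially many hypotheses. Their Assumption 1 allows $o(n^{1/10})$ non-zero coefficients in each row and column. Deshpande, Javanmard and Mehrabi (2023) reached row sparsity $o(\sqrt n/\log p)$ for Gaussian processes. Non-Gaussian innovations are treated by Liu and Zhang (2021), Adamek, Smeekes and Wilms (2023) and Dettaa and Wang (2024), again under exact or approximate sparsity. In Gaussian regression the order $\sqrt n/\log p$ cannot be exceeded in general (Cai and Guo, 2017). It can be exceeded if the inverse design covariance is known or sparse (Javanmard and Montanari, 2018; Bradic, Fan and Zhu, 2022), but a VAR need not have either property.

The idea that non-Gaussianity removes confounding goes back to Geary (1942) and Reiersøl (1950). For time series, see Giannakis and Mendel (1989) and Geiger et al. (2015). Closest to our approach is work on partially linear models with i.i.d. data. Mackey, Syrgkanis and Zadik (2018) used non-Gaussian residuals to reach sparsity $o(n^{2/3}/\log p)$, and Jin, Mackey and Syrgkanis (2025) used cumulants to obtain orthogonality of any order. For root-$n$ inference these methods need nuisance estimators that converge in mean square at a polynomial rate. For arbitrary dense coefficients and $p\gg n$, such estimators are not available.

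In this paper we obtain asymptotic normality and bootstrap validity without them. The simplest case of our result is a VAR(1) with $\|A^{(1)}\|_2\le\lambda<1$ whose innovations have i.i.d. non-Gaussian sub-exponential coordinates. Every entry of $A^{(1)}$ can then be estimated at rate $\sqrt n$, and all $p^2$ entries can be tested simultaneously. No sparsity is needed, and $\log p$ may grow like a power of $n$. With Gaussian coordinates, no uniformly consistent estimator exists once $p\ge n^3$. Our theorems also cover correlated innovations, and general stable models with almost $n$ non-zero coefficients per row.

Two facts drive the proofs. First, the bias in a cumulant equation can itself be estimated and subtracted. Second, for cumulants of order at least four, the initial fit only has to be accurate in $\ell_3$, and this can be achieved without sparsity.

Section 2 constructs the estimators and gives their limiting distribution. Section 3 treats the bootstrap, Section 4 gives lower bounds, and Section 5 concludes. All proofs are in Section 6.

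## 2. De-Sparsified Estimators Based on Cumulants

### 2.1 Construction of the estimators

Let $m=\lceil\log^2n\rceil$. For matrices $F=(F_1,\dots,F_m)$, consider the filtered series

$$Z_t=X_t-\sum_{i=1}^mF_iX_{t-i}=\sum_{i\ge0}U_i\varepsilon_{t-i},\qquad U_0=I.$$

Comparing coefficients in $(\sum_iU_iz^i)\mathcal A(z)=I-\sum_iF_iz^i$ gives

$$A^{(s)}=F_s+U_s-\sum_{h=1}^{s-1}U_hA^{(s-h)}.\tag{1}$$

It therefore suffices to estimate the $U_h$.

Fix $q\ge2$. Let $K$ be the $p\times p^{q-1}$ matrix with entries $K_{j,l}=\operatorname{cum}(\varepsilon_{t;j},\varepsilon_{t;l_2},\dots,\varepsilon_{t;l_q})$, where $l=(l_2,\dots,l_q)$. If the $U_i$ with $i>2m$ are neglected, the joint cumulants of the vectors

$$y_t=(Z_{t+h;j},Z_{t;l_2},\dots,Z_{t;l_q})\tag{2}$$

form, for $0\le h\le 2m$, the matrix

$$M_h=U_hK+R_h(U,K),\qquad R_h(U,K)=\sum_{i=1}^{2m-h}U_{h+i}K\big(U_i^{\otimes(q-1)}\big)^\top.\tag{3}$$

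The bias $R_h$ may be much larger than $n^{-1/2}$. However, it is Lipschitz in the maximum norm, with a constant controlled by

$$\eta=\sum_{i=1}^{2m}|U_i|_{q-1}.$$

For $q=2$, a small $\eta$ requires $\ell_1$ accuracy of the filter, which explains the $\sqrt n$ barrier. For $q=3$ it requires only $\ell_2$ accuracy, and for $q=4$ only $\ell_3$ accuracy.

Split the sample into two initial segments of length $n_0=\lfloor n/\log n\rfloor$ and a main segment. Averages, written $\operatorname{ave}$, run over the time points more than $3m$ away from the ends of the segment in use. The time points used in the main segment form $J$ consecutive blocks $I_1,\dots,I_J$ of length $n_1=\lfloor\sqrt n\rfloor$, and an incomplete last block is discarded. Thus $N=Jn_1$ satisfies $N/n\to1$. The sample cumulant $\widehat{\operatorname{cum}}(y)$ is the coefficient of $z_1\cdots z_q$ in $\log\operatorname{ave}(e^{z^\top y_t})$. Put $\delta=L^a/\sqrt n$, with $L$ and $a$ specified in Section 2.2.

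*First segment: the filter.* The $j$th row of $F$ is obtained in one of two ways. The *lasso filter* has $F_i=0$ for $i>d$ and minimizes

$$\operatorname{ave}(X_{t;j}-w^\top W_{t-1})^2+4\delta\|w\|_1,\qquad W_{t-1}=(X_{t-1}^\top,\dots,X_{t-d}^\top)^\top.$$

For the *cumulant filter*, let $w=(w_1,\dots,w_m)$ and $D_t(j,w)=X_{t;j}-\sum_iw_i^\top X_{t-i}$. Define

$$\hat Q_j(w)=\max\big|\widehat{\operatorname{cum}}\big(D_t(j,w),X_{t-i_2;l_2},\dots,X_{t-i_q;l_q}\big)\big|,$$

where the maximum is over all $l$ and $1\le i_2,\dots,i_q\le3m$. This filter minimizes the convex function

$$\sum_{i=1}^m\|w_i\|_2+\delta^{1/2}\|w\|_1+\delta^{-1/2}\hat Q_j(w).\tag{4}$$

*Second segment: the bias.* Let $\tilde M_h$ contain the sample cumulants of (2). Start with $\hat R_h=0$. For $\theta=L^{-3},L^{-3}/2,L^{-3}/4,\dots$, as long as $\theta\ge\delta$, make the following updates.

1. Set $\hat K=S_\theta(\tilde M_0-\hat R_0)$.
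2. Let $\hat\Omega$ solve $\hat K\hat\Omega=I$ with columns of minimal $\ell_1$ norm. If there is no solution, set $\hat\Omega=0$.
3. Set $V_h=S_\theta\big((\tilde M_h-\hat R_h)\hat\Omega\big)$ for $1\le h\le2m$.
4. Set $\hat R_h=R_h(V,\hat K)$ for $0\le h\le2m$.

*Main segment: de-sparsification.* Let $\hat M_h$ contain the sample cumulants of (2), and put $\hat U_h=(\hat M_h-\hat R_h)\hat\Omega$. Following (1), define recursively

$$\hat A^{(s,de)}=F_s+\hat U_s-\sum_{h=1}^{s-1}\hat U_h\tilde A^{(s-h)},\qquad\tilde A^{(s)}=S_\delta(\hat A^{(s,de)}).\tag{5}$$

For fixed $q$, the procedure involves only matrix operations and convex programs of size polynomial in $n$ and $p$.

To obtain standard errors, let entry $(j,l)$ of $\hat\Psi_{t,h}$ be the coefficient of $z_1\cdots z_q$ in $e^{z^\top y_t}/\operatorname{ave}(e^{z^\top y})$, with $y_t$ as in (2). For a triple $g=(j,r,s)$, put

$$\hat Y_{k,g}=n_1^{-1/2}\sum_{t\in I_k}e_j^\top\Big(\hat\Psi_{t,s}\hat\Omega-\sum_{h=1}^{s-1}\hat\Psi_{t,h}\hat\Omega\tilde A^{(s-h)}\Big)e_r,\qquad\widehat{s.e.}(g)^2=\frac1J\sum_{k=1}^J\hat Y_{k,g}^2.\tag{6}$$

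We abbreviate $A_g=A^{(s)}_{j;r}$ and $\hat A_g=\hat A^{(s,de)}_{j;r}$.

### 2.2 Asymptotic distribution

**Assumption 1.** There are constants $C_0$ and $\lambda\in(0,1)$, and sequences $L\ge\log(np)$ and $1\le\nu,k_2,k_3,k_4\le L$, such that the following hold.

(i) $\|B_i\|_2\le C_0\lambda^i$ for all $i$, and $\Sigma\succeq C_0^{-1}I$.

(ii) $(np)^{1/\nu}\le L$. For all unit vectors $v$, $\|v^\top\varepsilon_t\|_{E,2q}\le C_0$ and $\|v^\top\varepsilon_t\|_{E,\nu}\le L$.

(iii) In each cumulant array of $\varepsilon_t$ of order $2,\dots,q$, at most $k_2$ non-zero entries share a given first index.

(iv) $K\Omega=I$ for some $\Omega$ with $\|\Omega\|_1\le k_3$.

**Assumption 2.** We have $L^b\le n$, and one of the following holds.

(A) $q\ge2$, every row of $(A^{(1)},\dots,A^{(d)})$ has at most $k_1$ non-zero entries, and $k_1\sum_i\|B_i\|_\infty\le\sqrt n/L^b$.

(B) $q\ge3$ and $\sum_s\|A^{(s)}\|_\infty\le\sqrt n/L^b$.

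(C) $q\ge4$ and $\operatorname{Re}x^*\mathcal A(z)x\ge C_0^{-1}\|x\|_2^2$ for all $|z|=1$ and $x\in\mathbb C^p$.

The lasso filter is used under (A) or (B), and the cumulant filter under (C).

Assumption 1(ii) covers sub-exponential tails, with $L$ a power of $\log(np)$. It also covers polynomial $p$ with a sufficiently large fixed number of moments.

For $q=2$, parts (iii) and (iv) say that $\Sigma$ is sparse and $\|\Sigma^{-1}\|_1\le k_3$. For $q\ge3$, part (iv) is the non-Gaussianity condition. As an example, let $\varepsilon_t=H\zeta_t$, where $\zeta_t$ has independent coordinates whose $q$th cumulants are bounded away from zero. Then (iii) holds if $H$ has sparse rows and columns, and (iv) holds with $k_3=O(\|H^{-1}\|_1\|H^{-1}\|_\infty^{q-1})$. The matrix $H$ need not be known.

Case (A) is the familiar regime, and we include it to cover Gaussian innovations. The new cases are (B) and (C). Each $A^{(s)}$ is a polynomial in $B_1,\dots,B_s$, so its spectral norm is bounded. Hence (B) allows $n/L^{2b+1}$ non-zero entries per row. Case (C) involves no sparsity, and it holds whenever $\sum_s\|A^{(s)}\|_2$ is bounded away from one from below.

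Call $(j,r,s)$ *admissible* if the $r$th column of each of $A^{(1)},\dots,A^{(s-1)}$ has at most $k_4$ non-zero entries. Every triple with $s=1$ is admissible, and hence so is every coefficient of a VAR(1).

**Theorem 1.** *There are constants $a$ and $b$, depending only on $q$ and $d$, for which the following holds. Under Assumptions 1 and 2, every sequence of admissible triples $g$ satisfies*

$$\sqrt N(\hat A_g-A_g)/\widehat{s.e.}(g)\overset{D}{\to}\mathcal N(0,1).$$

*Moreover, there are constants $c,C>0$ such that, with probability tending to one, $c\le\widehat{s.e.}(g)\le C(k_2k_3k_4)^C$ for all admissible $g$.*

**Corollary 2.** *Let $d=1$ and $\|A^{(1)}\|_2\le\lambda<1$. Let the coordinates of $\varepsilon_t$ be i.i.d. with a fixed non-degenerate, non-Gaussian, sub-exponential law. Then there are $q\ge4$ and $c_0>0$ such that Assumptions 1 and 2 hold for large $n$, with bounded $k_2,k_3,k_4$, whenever $\log p\le n^{c_0}$. In particular, every entry of $A^{(1)}$ has an asymptotically normal estimator with rate $\sqrt n$.*

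## 3. Bootstrap Based Inference

### 3.1 Bootstrapping the estimators

The Gaussian pseudo innovations of Krampe, Kreiss and Paparoditis (2021) would erase the cumulants on which (5) rests. We use block multipliers instead, as in Chernozhukov, Chetverikov and Kato (2019). Let $G=G_n$ be any non-empty set of admissible triples.

*Step 1:* Generate i.i.d. $\mathcal N(0,1)$ variables $\xi_1^*,\dots,\xi_J^*$.

*Step 2:* Compute $T_n^*=\max_{g\in G}\big|J^{-1/2}\sum_k\xi_k^*\hat Y_{k,g}\big|/\widehat{s.e.}(g)$.

*Step 3:* Use the law $P^*$ of $T_n^*$ given the data to approximate that of

$$T_n=\max_{g\in G}\sqrt N|\hat A_g-A_g|/\widehat{s.e.}(g).$$

Let $\mathcal G=\sigma(\varepsilon_t:t\le2n_0)$, and let $c_\alpha^*$ be the $(1-\alpha)$-quantile of $T_n^*$ under $P^*$.

**Theorem 3.** *Under the conditions of Theorem 1, with no restriction on $|G|$,*

$$\sup_x\big|P(T_n\le x\mid\mathcal G)-P^*(T_n^*\le x)\big|=o_P(1),$$

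*and $P(T_n>c_\alpha^*)\to\alpha$ for every $\alpha\in(0,1)$.*

### 3.2 Testing hypotheses

By Theorem 3, the intervals $\hat A_g\pm c_\alpha^*\widehat{s.e.}(g)/\sqrt N$, $g\in G$, have simultaneous coverage tending to $1-\alpha$. To test the hypothesis that $A_g=0$ for all $g\in G$, reject when one of these intervals excludes zero. This test has asymptotic level $\alpha$.

A union bound gives $c_\alpha^*\le\sqrt{2\log(2|G|/\alpha)}$. For bounded $k_2,k_3,k_4$, the intervals therefore have length $O_P(\sqrt{\log(2|G|)/n})$, as in very sparse models.

## 4. Lower Bounds

The next theorem shows that the two main restrictions in Theorem 1 cannot be dropped.

**Theorem 4.** *Let $p\ge n^3$ and $1\le k\le n/\log p$. Consider either of the following problems, in which the innovations have independent coordinates and $\sum_s\|A^{(s)}\|_2\le1/2$.*

*(i) Estimate $A^{(1)}_{2;1}$ in a Gaussian VAR(1) with innovation variances in $[1,2]$ and at most $k$ non-zero coefficients per row.*

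*(ii) Estimate $A^{(2)}_{2;1}$ in a VAR(2) with at most $k$ non-zero coefficients per row and column, whose innovation coordinates are sub-Gaussian with variance proxy 3 and have fourth cumulants in $[-3,-2]$.*

*There is an absolute constant $c>0$ such that, for large $n$, every estimator has error at least $ck\log(p)/n$ with probability at least $1/3$ under some model of the class.*

In both problems, root-$n$ inference fails when $k\log p\gg\sqrt n$, and uniform consistency fails when $k\asymp n/\log p$.

## 5. Conclusions

For non-Gaussian innovations, normal limits and bootstrap tests extend to nearly linear row sparsity. For contractive models they extend to arbitrary dense rows.

The result does not contain the theorems of Krampe, Kreiss and Paparoditis (2021) in every respect. It uses more moments, its limiting variance is different and may be larger, and $k_2,k_3,k_4$ may grow only like a small power of $n$. The exponents $a$ and $b$ have not been optimized, and finite sample behavior has not been studied. We do not know whether stability alone can replace the positivity condition in (C).

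## 6. Proofs

The constants $c,C>0$ depend only on $q,d,C_0,\lambda$. We write $x\lesssim y$ if $x\le L^{c'}y$ for large $n$, where $c'$ depends only on $q$ and $d$, and not on $a$ or $b$. Thus constants, $m$, $n/n_0$ and $k_2,k_3,k_4$ are all $\lesssim1$. Bounds on random quantities hold with probability tending to one.

We first choose $a$ so large that each of the finitely many bounds $x\lesssim n^{-1/2}$ below implies $x\le\delta/L^3$. We then choose $b$ large. Since $L^b\le n$, we have $\nu\ge b$, and we may assume $\nu\ge8q$ and $\delta\le n^{-1/3}$.

**Lemma 5.** *Let $r\in\{\nu/q,\nu/(2q)\}$. Consider at most $(np)^{5q}$ centered, $Cm$-dependent sequences $(\chi_{t,i})_t$ with $\|\chi_{t,i}\|_{E,r}\lesssim1$. Then sums over $n'$ time points satisfy*

$$\Big\|\max_i\Big|\sum_t\chi_{t,i}\Big|\Big\|_{E,r}\lesssim\sqrt{n'}.$$

*Proof.* Split each sum into $O(m)$ sums of independent terms. Apply the Marcinkiewicz–Zygmund inequality $\|\sum\chi_t\|_{E,r}^2\le Cr\sum\|\chi_t\|_{E,r}^2$ to each. The maximum costs a factor $(np)^{5q/r}\lesssim1$. ∎

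*Truncation.* The tails of $\sum_iB_i\varepsilon_{t-i}$ beyond any lag between $m$ and $2m$ are $\lesssim\lambda^m$, uniformly over coordinates and $t\le n$. This is smaller than every negative power of $n$. In sample moments we may therefore truncate $X_t$ at lag $m$. If $|F|_1\le n$, we may likewise replace $Z_t$ by $\sum_{i\le2m}U_i\varepsilon_{t-i}$. We do so from now on. In the second and main segments, the truncated $Z_t$ involve only innovations of that segment. We condition on all earlier innovations, so that $U$ is non-random.

*Sample cumulants.* Suppose each coordinate of $y_t\in\mathbb R^q$ has the form $\sum_{|i|\le4m}v_i^\top\varepsilon_{t-i}$ with $\sum_i\|v_i\|_2\lesssim1$. Let $\pi_t$ collect the products over non-empty subsets of these coordinates. Put $\mu=E\pi_t$ and $\hat\mu=\operatorname{ave}(\pi_t)$. The cumulant is a fixed polynomial $\Phi(\mu)$, and the sample cumulant is $\Phi(\hat\mu)$. Lemma 5 gives $\|\hat\mu-\mu\|_\infty\lesssim n^{-1/2}$. With $\Psi_t=\nabla\Phi(\mu)^\top(\pi_t-\mu)$, Taylor's formula yields

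$$|\Phi(\hat\mu)-\Phi(\mu)|\lesssim n^{-1/2},\qquad|\Phi(\hat\mu)-\Phi(\mu)-\operatorname{ave}(\Psi_t)|\lesssim n^{-1}.\tag{7}$$

These bounds are uniform over all cumulants used in Section 2. Differentiating the logarithm shows that $\Psi_t$ is the coefficient of $z_1\cdots z_q$ in $e^{z^\top y_t}/Ee^{z^\top y_t}$. Here power series are formal and taken modulo $z_1^2,\dots,z_q^2$. Likewise, $\hat\Psi_t=\nabla\Phi(\hat\mu)^\top(\pi_t-\hat\mu)$.

We write $K[x_1,\dots,x_q]$ for the multilinear form defined by $K$.

**Lemma 6.** *(i) For every $i$,*

$$|K[x_1,\dots,x_q]|\le Ck_2\|x_i\|_\infty\prod_{i'\ne i}\|x_{i'}\|_{q-1}.$$

*(ii) If $\eta\le1$, then $\|R_h(U,K)\|_{\max}\le Ck_2\eta$. Suppose further that every entry of $V_i$ and $K'$ is no larger in modulus than the corresponding entry of $U_i$ and $K$, and differs from it by at most $\theta$. Then*

$$\|R_h(V,K')-R_h(U,K)\|_{\max}\le Ck_2\eta\theta.$$

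*Proof.* The absolute entries of $K$ define a measure on $\{1,\dots,p\}^q$. Each of its marginals is at most $Ck_2$ times counting measure, so Hölder's inequality gives (i).

The same bound holds for $K'$. It holds for $K-K'$ with constant $k_2\theta$, because this array vanishes outside the support of $K$.

Each entry of $R_h$ is a sum over $i\ge1$ of multilinear forms in $q$ rows of $U_{h+i}$ and $U_i$. This gives the first bound in (ii). For the second, replace the array and then the rows, one at a time, and always put the supremum norm on a difference of rows. At least one $\ell_{q-1}$ row norm remains in each term. These norms are at most one, and their sum over $i$ is at most $\eta$. ∎

The next lemma shows that a dense model has filters of moderate $\ell_1$ norm whose output depends only weakly on each single coordinate of the past innovations.

**Lemma 7.** *Assume (C), and let $n^{-1}\le\tau\le1$. For large $n$ and every $j$, there is $w$ with $\sum_i\|w_i\|_2\le C$ and $\|w\|_1\le C/\tau$ such that*

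$$D_t(j,w)=\varepsilon_{t;j}+\sum_{h\ge1}u_h^\top\varepsilon_{t-h},\qquad\sup_h\|u_h\|_\infty\le\tau,\qquad\sum_h\|u_h\|_2\le C.$$

*Proof.* For any $w$ we have $u_h=B_h^\top e_j-(Tw)_h$, where $(Tw)_h=\sum_{i=1}^{\min(h,m)}B_{h-i}^\top w_i$.

Choose a constant $\rho>1$ with $\rho\lambda<1$, so close to one that (C) holds on $|z|=\rho$ with half the constant. Since $\mathcal A(z)$ is bounded, the Hermitian part of $\mathcal A(z)^{-1}$ is at least $cI$ on both circles. Parseval's identity gives, for $r\in\{1,\rho\}$,

$$\sum_{h=1}^mr^{2h}w_h^\top(Tw)_h\ge c\sum_{h=1}^mr^{2h}\|w_h\|_2^2.\tag{8}$$

Soft thresholding is non-expansive. Hence, by (8) with $r=1$, the map $w\mapsto S_{\gamma\tau}\big(w+\gamma(u_h)_{h\le m}\big)$ is a Euclidean contraction for small $\gamma>0$. At its fixed point, $\|u_h\|_\infty\le\tau$ and $w_h^\top u_h=\tau\|w_h\|_1$ for $h\le m$.

Put $x^2=\sum_h\rho^{2h}\|w_h\|_2^2$. By (8) with $r=\rho$ and the Cauchy–Schwarz inequality,

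$$\tau\|w\|_1\le\sum_{h\le m}\rho^{2h}w_h^\top u_h\le Cx-cx^2.$$

Thus $x\le C$ and $\tau\|w\|_1\le C$. It follows that $\|w_h\|_2\le C\rho^{-h}$, and then $\|u_h\|_2\le C\rho^{-h}$ for all $h\ge1$. For $h>m$, this is less than $\tau$. ∎

**Lemma 8.** *Let $a'>0$ be given. If $b$ is large enough, then*

$$|F|_1\le n,\qquad\max_j\sum_{i\ge0}\|U_i^\top e_j\|_2\le Ck_2,\qquad\eta\le L^{-a'}.\tag{9}$$

*Proof. Cases (A) and (B).* The spectral density of $X_t$ is bounded below, so $E(v^\top W_t)^2\ge c\|v\|_2^2$. The fourth moment bound and Hölder's inequality then give $E|v^\top W_t|\ge c\|v\|_2$.

Split the time points into $O(m)$ classes of independent terms. Symmetrization, the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) and Lemma 5 give

$$\sup_{\|v\|_1\le1}\big|\operatorname{ave}|v^\top W_{t-1}|-E|v^\top W_t|\big|\le\delta.$$

Lemma 5 also gives $\|\operatorname{ave}(W_{t-1}\varepsilon_t^\top)\|_{\max}\le\delta$.

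Let $w$ be a true row, $w+v$ its lasso estimate, and $P_v=\operatorname{ave}(v^\top W_{t-1})^2$. The two bounds above and optimality of the lasso imply

$$P_v+4\delta\|w+v\|_1\le2\delta\|v\|_1+4\delta\|w\|_1,\qquad c\|v\|_2\le P_v^{1/2}+\delta\|v\|_1.$$

The first inequality yields $\|v\|_1\le4\|w\|_1$ and $P_v\le6\delta\|v\|_1$. As $\delta\|w\|_1\le1$, the second yields $\|v\|_2^2\le C\delta\|v\|_1$.

Under (B) this gives $\|v\|_2^2\le CL^{a-b}$. Under (A) the first inequality also implies $\|v\|_1\le4\sqrt{k_1}\|v\|_2$, so $\|v\|_1\le Ck_1\delta$. Now (9) follows from $U_i=\sum_{s\le\min(i,d)}(A^{(s)}-F_s)B_{i-s}$ for $i\ge1$.

*Case (C).* Let $\tau=\delta^{1/2}$, and let $Q_j$ be the population version of $\hat Q_j$. Sample cumulants are multilinear, so (7) gives, for all $w$,

$$|\hat Q_j(w)-Q_j(w)|\le\delta(1+\|w\|_1).$$

By Lemma 6(i) and Assumption 1(i), the vector from Lemma 7 has $Q_j(w)\le Ck_2\tau$. The minimum of (4) is therefore at most $Ck_2$, and the minimizer $\hat w$ satisfies

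$$\sum_i\|\hat w_i\|_2\le Ck_2,\qquad\|\hat w\|_1\le Ck_2/\tau,\qquad Q_j(\hat w)\le Ck_2\tau.$$

This proves the first two claims in (9).

For the third, treat $\hat w$ as fixed and write $\hat u_i=U_i^\top e_j$. Fix $l$ and $1\le h\le2m$. Let $w^{l_2},\dots,w^{l_q}$ be the vectors from Lemma 7 for coordinates $l_2,\dots,l_q$ at level $\tau'=\tau^{1/q}$, with loadings $u_i^{l_2},\dots,u_i^{l_q}$. Then

$$\begin{aligned}&\operatorname{cum}\big(D_t(j,\hat w),D_{t-h}(l_2,w^{l_2}),\dots,D_{t-h}(l_q,w^{l_q})\big)\\&\qquad=(U_hK)_{j,l}+\sum_{i\ge1}K[\hat u_{h+i},u_i^{l_2},\dots,u_i^{l_q}].\end{aligned}$$

Each of the last $q-1$ arguments on the left is a linear combination of coordinates of $X_{t-1},\dots,X_{t-3m}$, with $\ell_1$ norm at most $C/\tau'$. The left side is thus $\lesssim\tau/\tau'^{\,q-1}=\tau'$ in modulus. The sum on the right is also $\lesssim\tau'$, by Lemma 6(i) with the supremum norm on $u_i^{l_2}$.

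Since $U_h=U_hK\Omega$, we obtain $\|U_h\|_{\max}\lesssim\tau'$. Finally, $q\ge4$ gives

$$|U_h|_{q-1}\le|U_h|_3\le\|U_h\|_{\max}^{1/3}|U_h|_2^{2/3}.$$

Hence $\eta\lesssim\delta^{1/(6q)}\le n^{-1/(18q)}$, which proves the claim for large $b$. ∎

From now on $a'$ is a sufficiently large constant, chosen after $a$ and before $b$. We write $R_h=R_h(U,K)$.

**Lemma 9.** *The output of the second segment satisfies $\hat K\hat\Omega=I$ and*

$$\|\hat\Omega\|_1\le2k_3,\qquad\|\hat K-K\|_1\lesssim\delta,\qquad\max_h\|\hat R_h-R_h\|_{\max}\lesssim\eta\delta.$$

*Proof.* By (7) and (9), $\max_h\|\tilde M_h-M_h\|_{\max}\le\delta/L^3$. We show by induction that, at the start of the round with threshold $\theta$,

$$\max_{0\le h\le2m}\|\tilde M_h-\hat R_h-U_hK\|_{\max}\le\theta/L^2.\tag{10}$$

In the first round, this follows from $\|R_h\|_{\max}\le Ck_2\eta$.

Assume (10). If $|x-u|\le\theta$, then $|S_\theta(x)|\le|u|$ and $|S_\theta(x)-u|\le2\theta$. So $\hat K$ is dominated entrywise by $K$, and $\|\hat K-K\|_{\max}\le2\theta$. By symmetry of cumulants, each column of $K$ has at most $k_2$ non-zero entries. Therefore $\|\hat K-K\|_1\le2k_2\theta$ and

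$$\|\hat K\Omega-I\|_1\le2k_2k_3\theta\le1/2.$$

Thus $\Omega(\hat K\Omega)^{-1}$ is a right inverse of $\hat K$, and $\|\hat\Omega\|_1\le2k_3$.

Next,

$$(\tilde M_h-\hat R_h)\hat\Omega-U_h=(\tilde M_h-\hat R_h-U_hK)\hat\Omega+U_h(K-\hat K)\hat\Omega.\tag{11}$$

For $h\ge1$, its entries are at most $2k_3\theta/L^2+4k_2k_3\eta\theta\le\theta$ in modulus. Hence $V_h$ is dominated entrywise by $U_h$ and lies within $2\theta$ of it.

By Lemma 6(ii), the new $\hat R_h$ lies within $Ck_2\eta\theta$ of $R_h$. This gives (10) with $\theta/2$ in place of $\theta$. In the last round $\theta<2\delta$, and the claims follow. ∎

**Proof of Theorems 1 and 3.** We condition on $\mathcal G$ and work on the events of Lemmas 8 and 9. All bounds are uniform over admissible $g=(j,r,s)$.

*Linearization.* Let $\Psi_{t,h}$ be the matrix of the terms $\Psi_t$ in (7) that belong to $\hat M_h$. Apply identity (11) with $\hat M_h$ in place of $\tilde M_h$. Together with (7) and Lemma 9, it gives

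$$\|\hat U_h-U_h-\operatorname{ave}(\Psi_{t,h})\hat\Omega\|_{\max}\lesssim(\eta+\delta)\delta,\qquad1\le h\le d.\tag{12}$$

In particular, $\|\hat U_h\|_{\max}\le\eta+\delta$. Define

$$\psi_{t,g}=e_j^\top\Big(\Psi_{t,s}\hat\Omega-\sum_{h=1}^{s-1}\Psi_{t,h}\hat\Omega A^{(s-h)}\Big)e_r.$$

We prove by induction on $s$ that

$$|\hat A_g-A_g-\operatorname{ave}(\psi_{t,g})|\lesssim(\eta+\delta)\delta.\tag{13}$$

For $s=1$ this is (12). Since $|\operatorname{ave}(\psi_{t,g})|\lesssim n^{-1/2}$, (13) implies $|\hat A_g-A_g|\le\delta$. If $(j,r,s)$ is admissible, so are all $(j',r,s')$ with $s'<s$. Thresholding therefore gives $\|(\tilde A^{(s')}-A^{(s')})e_r\|_1\le2k_4\delta$ for $s'<s$. Subtracting (1) from (5),

$$\hat A^{(s,de)}-A^{(s)}=\hat U_s-U_s-\sum_{h=1}^{s-1}(\hat U_h-U_h)A^{(s-h)}-\sum_{h=1}^{s-1}\hat U_h(\tilde A^{(s-h)}-A^{(s-h)}).$$

The $(j,r)$ entry of the last sum is $\lesssim(\eta+\delta)\delta$. As $\|A^{(s-h)}e_r\|_1\le Ck_4$, (12) completes the induction.

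Let $I_k'$ be $I_k$ without its last $3m$ points, and put $Y_{k,g}=n_1^{-1/2}\sum_{t\in I_k'}\psi_{t,g}$. The vectors $Y_1,\dots,Y_J$ are i.i.d. and centered. Denote their covariance matrix by $\Lambda$. By Lemma 5, the omitted points contribute $\lesssim n^{-1/4}$ to $N^{-1/2}\sum_t\psi_{t,g}$. Since $\sqrt n\,\delta=L^a$, for large $a'$ and $b$ we obtain

$$\max_g\Big|\sqrt N(\hat A_g-A_g)-J^{-1/2}\sum_kY_{k,g}\Big|\le L^{-2}.\tag{14}$$

*Upper bound on the variances.* Replace one innovation $\varepsilon_u$ by an independent copy. Each entry of $\Psi_{t,h}$ is a polynomial of degree $q$ in the corresponding $y_t$. By Hölder's inequality, its change has $L^2$ norm at most $Ck_2^C$ times the sum of the Euclidean norms of the loadings of $y_t$ on $\varepsilon_u$. By (9), these bounds sum over $t$ to at most $Ck_2^C$.

The weights that combine these entries into $\psi_{t,g}$ have $\ell_1$ norm at most $Ck_3k_4$, and $Y_{k,g}$ involves at most $2n_1$ innovations. The Efron–Stein inequality gives $\Lambda_{gg}\le C(k_2k_3k_4)^C$.

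*Lower bound on the variances.* Put $\chi_u=\varepsilon_{u+s;j}\varepsilon_{u;r}$. Let $y=y_t$ be as in (2), with $1\le h\le s$. Then $E[(\Psi_{t,h})_{j,l}\chi_u]$ is the coefficient of $z_1\cdots z_q$ in $E[\chi_ue^{z^\top y}]/Ee^{z^\top y}$. Since $y$ is linear in independent innovations, this ratio factorizes, and

$$E[(\Psi_{t,h})_{j,l}\chi_u]=\sum_D\operatorname{cum}(y_D,\varepsilon_{u+s;j})\operatorname{cum}(y_{D^c},\varepsilon_{u;r}).$$

Here $D$ ranges over the non-empty proper subsets of $\{1,\dots,q\}$.

By Assumption 1(iii), each factor is at most $Ck_2$ times the product of the supremum norms of the loadings involved. All loadings come from $U_0$ only if $u=t$, $h=s$ and $D=\{1\}$. That term equals $\Sigma_{jj}K_{r,l}$. Every other non-zero term is bounded by a multiple of some $\|U_i\|_{\max}$ with $i\ge1$, and the sum of these terms over $u$ is $\lesssim\eta$.

Lemma 9 gives $(K\hat\Omega)_{rr}=1+o(1)$. Consequently,

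$$\operatorname{Cov}\Big(Y_{k,g},\,n_1^{-1/2}\sum_{u\in I_k'}\chi_u\Big)=\Sigma_{jj}+o(1).$$

The $\chi_u$ are uncorrelated with variance $\Sigma_{jj}\Sigma_{rr}$. The Cauchy–Schwarz inequality yields $\Lambda_{gg}\ge\Sigma_{jj}/\Sigma_{rr}-o(1)\ge c$.

*Estimation of the covariances.* Lemma 5 gives, uniformly in $k$,

$$n_1^{-1/2}\Big\|\sum_{t\in I_k}(\pi_t-\mu)\Big\|_\infty\lesssim1,\qquad\sqrt{n_1}\|\hat\mu-\mu\|_\infty\lesssim n^{-1/4}.$$

In passing from $Y_{k,g}$ to $\hat Y_{k,g}$, we replace $\mu$ by $\hat\mu$, $A^{(s-h)}$ by $\tilde A^{(s-h)}$, and $I_k'$ by $I_k$. Each replacement changes the value by $\lesssim n^{-1/4}$. Also $\max_{k,g}|Y_{k,g}|\lesssim1$. Applying Lemma 5 to $Y_{k,g}Y_{k,g'}-\Lambda_{gg'}$, we conclude that $\hat\Lambda=J^{-1}\sum_k\hat Y_k\hat Y_k^\top$ satisfies

$$\|\hat\Lambda-\Lambda\|_{\max}\lesssim n^{-1/4}.\tag{15}$$

This proves the bounds on the standard errors.

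*Gaussian approximation.* We use three published results on centered vectors in $\mathbb R^M$ whose variances are bounded below by $c$. Coordinates may be repeated to ensure $M\ge3$.

- For i.i.d. $Y_k$ with $E\|Y_k\|_\infty^4\le B$ and $B\ge1$, the probabilities of rectangles under $J^{-1/2}\sum Y_k$ and under its Gaussian counterpart differ by at most
$$C\big(B^2\log^7(MJ)/J\big)^{1/6}+C\big(B^2\log^3(MJ)/\sqrt J\big)^{1/3}$$
(Chernozhukov, Chetverikov and Kato, 2017, Proposition 2.1).
- Moving the faces of a rectangle by at most $x$ changes its Gaussian probability by at most $Cx\sqrt{\log M}$ (Nazarov's inequality, Lemma A.1 of the same paper).
- Gaussian laws whose covariances differ entrywise by at most $x$ differ on rectangles by at most $C\sqrt x\log M$ (Chernozhukov et al., 2022, Proposition 2.1).

Here $B\lesssim1$ by Lemma 5, $J\asymp\sqrt n$ and $\log M\le CL$. Lemma 5 also gives $\max_g|J^{-1/2}\sum_kY_{k,g}|\lesssim1$. By (14) and (15), the studentized errors are therefore within $CL^{-2}$ of $(J\Lambda_{gg})^{-1/2}\sum_kY_{k,g}$.

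Let $\mathcal Z\sim\mathcal N(0,\Lambda)$. The three results show that the conditional law of the studentized errors, and that of their bootstrap analogues, are both within $o_P(1)$ of the law of $(\mathcal Z_g/\Lambda_{gg}^{1/2})_g$, uniformly over rectangles. This gives Theorem 1 and the first claim of Theorem 3.

The conditional law of $\max_{g\in G}|\mathcal Z_g|/\Lambda_{gg}^{1/2}$ is continuous and $\mathcal G$-measurable. For each small $x>0$, $c_\alpha^*$ lies between its quantiles of levels $1-\alpha\pm x$ with probability tending to one. Letting $x\downarrow0$ proves the second claim. ∎

**Proof of Corollary 2.** If all cumulants of order at least four vanished, the characteristic function, which is analytic in a strip, would be the exponential of a polynomial. By the theorem of Marcinkiewicz (1939), the law would then be Gaussian or degenerate. So some cumulant $\kappa_q$ with $q\ge4$ is non-zero.

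Take $k_2=k_4=1$, $k_3=\max(1,|\kappa_q|^{-1})$, $\nu=\log(np)$ and $L=\log^2(np)$. Bernstein's inequality gives $\|v^\top\varepsilon_t\|_{E,\nu}=O(\nu)$ for unit $v$. Assumption 1 and (C) follow, and $L^b\le n$ holds for small $c_0$. ∎

**Proof of Theorem 4.** We use a random support prior, as in Cai and Guo (2017). Let $\beta^2=c_1\log(p)/n$ and $\gamma=k\beta^2\le c_1$, where $c_1$ is a small absolute constant. Let $S$ be a $k$-element subset of $\{1,\dots,p'\}$, with $p'=\lfloor(p-2)/2\rfloor$. Below, the $\zeta$'s are independent innovations, and unused coordinates are white noise with the same law.

For (i), take standard normal $\zeta$'s and define the model $P_S$ by

$$H_{t;l}=\zeta_{t;l},\qquad H'_{t;l}=\tfrac14H_{t-1;l}+\zeta'_{t;l},$$
$$X_{t;1}=\beta\sum_{l\in S}H_{t-1;l}+\zeta_t^{(1)},\qquad X_{t;2}=\beta\sum_{l\in S}H'_{t-1;l}+\zeta_t^{(2)}.$$

Put $y=(X_{t+1;1},X_{t+2;2})$ and $x_l=(H_{t;l},H'_{t+1;l})$.

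For (ii), let each $\zeta$ be the sum of a Rademacher variable and an independent standard normal variable. Let $X_{t;1}$ be i.i.d. Rademacher, and define $P_S$ by

$$H_{t;l}=\beta\,1\{l\in S\}X_{t-1;1}+\zeta_{t;l},\qquad X_{t;2}=\beta\sum_{l\in S}H_{t-1;l}+\zeta_t^{(2)}.$$

Put $y=(X_{t;1},X_{t+2;2})$ and $x_l=H_{t+1;l}$.

In both cases the vectors $(y,x)$ are i.i.d. over $t$. Apart from unused coordinates, the sample is a function of $n+2$ of them. The coefficient of interest is zero under $P_S$.

Let $P_0$ give $y$ the same law, make it independent of $x$, and give every $x_l$ the law it has for $l\notin S$. In (i), $P_0$ is a Gaussian VAR(1) with $A^{(1)}_{2;1}=\gamma/(4+4\gamma)$. In (ii), it is a VAR(2) with $A^{(2)}_{2;1}=\gamma$, whose second innovation is distributed as $\zeta^{(2)}+\beta\sum_{l\le k}\zeta_l$. For small $c_1$, all these models belong to the stated classes.

Let $\ell_S$ be the likelihood ratio of one vector $(y,x)$ with respect to $P_0$, and let $D=S\cap S'$. Under $P_0$, the variables $x_{S\setminus D}$ and $x_{S'\setminus D}$ are independent given $(y,x_D)$. Hence $E_0\ell_S\ell_{S'}=E_0\bar\ell^{\,2}$, where $\bar\ell$ is the likelihood ratio of $(y,x_D)$, which is the same for $S$ and $S'$.

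In (i), $y$ equals $\beta\sum_{l\in D}x_l$ plus independent noise with a standard normal summand. Let $\tilde x$ be an independent copy of $x$. Convexity of the chi-square divergence in its second argument and the data processing inequality give

$$E_0\bar\ell^{\,2}\le E\exp\Big(\beta^2\Big\|\sum_{l\in D}(x_l-\tilde x_l)\Big\|_2^2\Big)\le e^{C\beta^2|D|}.$$

The last step uses that the sum is centered and sub-Gaussian, and that $\beta^2|D|\le c_1$.

In (ii), condition on $y_1$. Let $\omega$ be the likelihood ratio of $x_D$, whose coordinates are shifted by $\pm\beta$. Data processing gives $E_0\omega^3\le e^{3\beta^2|D|}$. With $x$ and $\tilde x$ drawn independently from the shifted law, the preceding argument and the Cauchy–Schwarz inequality give

$$E_0\bar\ell^{\,2}\le(E_0\omega^3)^{1/2}\Big[E\exp\Big(2\beta^2\Big(\sum_{l\in D}(x_l-\tilde x_l)\Big)^2\Big)\Big]^{1/2}\le e^{C\beta^2|D|}.$$

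Let $\bar P$ be the uniform mixture of the $P_S$. The moment generating function of the hypergeometric variable $|S\cap S'|$ is bounded by that of the corresponding binomial variable (Hoeffding, 1963, Theorem 4). Therefore

$$1+\chi^2(\bar P,P_0)\le Ee^{Cn\beta^2|S\cap S'|}\le\exp\big(k^2p^{Cc_1}/p'\big).$$

Since $k^2\le p^{2/3}$, the right side tends to one for small $c_1$. The total variation distance between $\bar P$ and $P_0$ thus tends to zero, while the coefficients of interest differ by at least $\gamma/5$. Le Cam's two-point argument completes the proof. ∎
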